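# Sparse Singular Values Force Strong Instruments and the Order Condition in Models with Many Endogenous Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belloni, Hansen and Newey bound the sensitivities that govern high-dimensional instrumental variables estimators through sparse singular values: every $m$ regressors should be strongly identified by some $m$ instruments. This resembles a restricted isometry property, which can hold with few instruments, each individually weak. We show that it permits neither. Suppose the sparse singular values have bounded ratio while $m$ and $p/m$ grow, where $p$ is the number of regressors. Then all but $O(m)$ regressors have a single instrument essentially as strong as the lower sparse singular value, and there are at least $(1-o(1))p$ instruments.

Analogous conclusions hold if $m$ regressors may use $2m$ instruments, and in that form the first bound is sharp. For nonnegative first stages we also find the best ratio compatible with $p/2$ instruments: it is $(\log\log m)^{-1/2+o(1)}$. Exchanging two quantifiers in the condition preserves the sensitivity bound and removes both restrictions.

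## 1. Introduction

The object of study is the linear model
$$y_i=x_i'\beta_0+\xi_i,\qquad \mathrm E[z_i\xi_i]=0,$$
where the $p$ regressors $x_i$ may all be endogenous, $z_i$ contains $K$ instruments, and $\beta_0$ has at most $s$ non-zero entries. What can be learned about $\beta_0$ depends on the matrix $\Psi=\mathrm E[z_ix_i']$.

In a demand equation, for example, $x_i$ holds many prices and $z_i$ holds cost shifters. Classical theory asks for at least as many shifters as prices, $K\ge p$. Sparsity relaxes this order condition. It also allows a price to be identified by many shifters together, none of which moves it much.

Belloni, Hansen and Newey [3] give a convenient sufficient condition for estimation. Every $m\times m$ submatrix of $\Psi$ should have bounded norm, and every $m$ columns should contain a well-conditioned $m\times m$ submatrix. The condition mentions neither $K$ nor individual entries, and it does not imply the rank condition. Indeed, if $V'$ is a restricted isometry, then $\Psi=VV'$ satisfies it with rank of order $m\log(ep/m)$. We ask which first stages satisfy it. Can they have $K\ll p$? Can their strength be spread over individually weak instruments?

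The answer to both questions is no. When the condition holds with fixed constants and $m$ and $p/m$ are large, the rows of $\Psi$ can be reordered so that almost every regressor has a large diagonal entry. A requirement on sets of $m$ regressors therefore brings back the order condition, up to $o(p)$. The conclusion also applies to instrument selection in general. If every model with $m$ regressors can be fitted with bounded asymptotic variance using $O(m)$ selected instruments, then sparsity of $\beta_0$ saves only a vanishing fraction of the instruments.

Sensitivities were introduced by Gautier and Tsybakov [6], whose coherence condition assumes a strong instrument for each regressor. The bound in [3] relaxes that condition, and our results show that this part of it survives. Models with $K<p$ are studied in [5, 14], and sparse first stages in [2, 7, 16]. The inference results of [3] maintain $K\ge p$, and our restrictions on the entries of $\Psi$ apply in that case too.

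The best earlier lower bound on $K$ that we know under the condition of [3] has order $s\log(p/s)$ and comes from the null space property [4]. The closest mathematical work shows that restricted isometries cannot be sparse [9, 10, 13]. Those papers start from a sparse matrix. Ours may be dense, and the main task is to show that its small entries are of no help.

We borrow several ideas. Building nearly sparse, nearly null vectors from a function of $A'A$ follows Guruswami, Manohar and Mosheiff [10], and counting a kernel through polynomials goes back to Lück [12]. Our main example stacks graph-based equations at rapidly growing scales, as Guruswami, Lee and Razborov [8] do for another purpose.

Section 2 gives the definitions and outlines the argument. Section 3 states the results, and the appendices contain the proofs.

## 2. Model and Method

Let $\Psi\neq0$ be a $K\times p$ matrix, either the population cross-moment or its sample analog. We write $\Psi_{J,M}$ for the submatrix with rows $J$ and columns $M$. The norm $\|\cdot\|$ is Euclidean or operator, $\|\cdot\|_F$ is Frobenius, and $\|\cdot\|_\infty$ is the largest absolute entry. Set $\sigma_{\min}(A)=\min_{\|\theta\|=1}\|A\theta\|$, which is zero if $A$ has fewer rows than columns.

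For integers $1\le m\le p$ and $r\ge1$, define
$$\sigma_{\min}(m;r)=\min_{|M|\le m}\ \max_{|J|\le rm}\sigma_{\min}(\Psi_{J,M}),\qquad \sigma_{\max}(m)=\max_{|J|,|M|\le m}\|\Psi_{J,M}\|,$$
and
$$\gamma_r(m)=\frac{\sigma_{\min}(m;r)}{\sigma_{\max}(m)},\qquad L=\min\{m,\log(ep/m)\}.$$
The case $r=1$ is the definition in [3], and larger $r$ allows overidentification. Splitting $J$ into $r$ blocks shows that $\gamma_r(m)\le\sqrt r$.

The sensitivity $\kappa_q(s,u)$ is the minimum of $\|\Psi\theta\|_\infty/\|\theta\|_q$ over $\theta\neq0$ such that $\|\theta_{T^c}\|_1\le u\|\theta_T\|_1$ for some $|T|\le s$. Theorem 1 of [3] states that for $q\in\{1,2\}$, $m\ge s$ and $\eta=(1+u)\sqrt{s/m}$,
$$\kappa_q(s,u)\ \ge\ \frac{\sigma_{\min}(m;1)-\eta\,\sigma_{\max}(m)}{\sqrt m}\cdot\frac{s^{1/2-1/q}}{(1+\eta)(1+u)}.\tag{2.1}$$
The bound is positive exactly when $m\gamma_1^2(m)>(1+u)^2s$. Corollary 2 of [3], which treats strong instruments, assumes that $\gamma_1(m)$ is bounded away from zero for a growing $m$.

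We test the condition on random sets $M$. Sudakov's inequality limits the number of rows that have large norm on a given set of columns. A row with small entries that has large norm on $M$ must have it on two disjoint parts of $M$, and this squares the probability of the event. Together these facts leave too few useful rows with small entries.

For the order condition, we apply the same reasoning to sparse combinations of columns that the large entries nearly annihilate. Such combinations are plentiful unless the large entries form a matrix of nearly full column rank.

## 3. Theoretical Results

Constants $c,C>0$ may change from line to line. They are absolute unless a dependence is stated.

### 3.1. Relevance of Individual Instruments

We first compare the strength of a set of instruments with that of the best single instrument.

**Theorem 1.** *For every $r\ge1$ and $\epsilon\in(0,1)$ there is $C=C(r,\epsilon)$ such that every $\Psi$ satisfies*
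$$(1-\epsilon)\,\sigma_{\min}(m;r)\ \le\ \sqrt r\,\|\Psi\|_\infty+C\,\frac{\sigma_{\max}(m)}{\sqrt L}.$$

There is no restriction on $K$. A stack of $r$ identity matrices shows that the factor $\sqrt r$ is exact. Applying the theorem to a subset of the columns gives a statement about individual regressors.

**Corollary 1.** *For every $r\ge1$ and $\epsilon\in(0,1)$ there is $C=C(r,\epsilon)$ with the following property. If $\gamma=\gamma_r(m)$ satisfies $m\gamma^2\ge C$, then all but $m\exp(C/\gamma^2)$ regressors $j$ have*
$$\max_\ell|\Psi_{\ell j}|\ \ge\ (1-\epsilon)\,\sigma_{\min}(m;r)/\sqrt r .$$
*Moreover, $p\le CK/\gamma^2+m\exp(C/\gamma^2)$.*

Once $s$ exceeds a constant, the hypothesis $m\gamma^2\ge C$ holds whenever (2.1) is positive. Corollary 1 therefore covers the weak instrument case of [3] as well.

### 3.2. The Order Condition

Corollary 1 allows several regressors to share their strong instrument. The next result shows that almost all of them can be given different ones.

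Let $\nu(\delta)$ be the largest number of regressors $j$ that can be assigned distinct instruments $\ell(j)$ with $|\Psi_{\ell(j),j}|>\delta\sigma_{\max}(m)$. Clearly $\nu(\delta)\le K$. Let $\log^*m$ be the number of times the logarithm must be applied to $m$ to reach a value at most one.

**Theorem 2.** *Let $r\ge1$, and let $C$ denote constants depending only on $r$.*

*(a) There are absolute constants $D_t$, $t\ge2$, with $\log^*D_t=O(t)$, such that whenever $m\ge D_t^3$,*
$$\gamma_r^2(m)\Big(1-\frac{\nu(1/D_t)}p\Big)\le C\Big(\frac1t+\frac1L\Big).\tag{3.1}$$
*In particular, for all $m\ge2$,*
$$\gamma_r^2(m)\Big(1-\frac Kp\Big)\le C\Big(\frac1{\log^*m}+\frac1{\log(ep/m)}\Big).$$

*(b) If $\Psi$ has nonnegative entries, (3.1) holds with $D_t=t^{(8t)^t}$ and without the term $1/L$. In particular, for all $m\ge16$,*
$$\gamma_r^2(m)\Big(1-\frac Kp\Big)\le C\,\frac{\log\log\log m}{\log\log m}.$$

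Suppose that $\gamma_r(m)\ge\gamma>0$ while $m\to\infty$ and $p/m\to\infty$. Then $\liminf K/p\ge1$. Moreover, for every $\epsilon>0$, eventually all but $\epsilon p$ regressors have distinct instruments whose relative strength is bounded below in terms of $(r,\gamma,\epsilon)$ alone. This applies to the designs in Corollary 2 of [3] whenever $p/m\to\infty$.

To draw the consequence for instrument selection, we use the following assumption.

**Condition S.** *The data are i.i.d., $\mathrm E[\xi_i^2\mid z_i]=1$, and $\Psi=\mathrm E[z_ix_i']$. For some $\Lambda\ge1$, the principal submatrices of $\Sigma=\mathrm E[z_iz_i']$ of order at most $rm$ have eigenvalues in $[1/\Lambda,\Lambda]$. Those of $\mathrm E[x_ix_i']$ of order at most $m$ have eigenvalues at most $\Lambda$.*

Two-stage least squares with regressors $M$ and instruments $J$ has asymptotic variance $V_{J,M}=(\Psi_{J,M}'\Sigma_{J,J}^{-1}\Psi_{J,M})^{-1}$. We set $\|V_{J,M}\|=\infty$ if the inverse does not exist. The worst-case variance of an oracle that knows the support and selects the best $rm$ instruments is
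$$v=\max_{|M|=m}\ \min_{|J|\le rm}\|V_{J,M}\|.$$

**Corollary 2.** *Under Condition S, for $m\ge2$ and some $c=c(r,\Lambda)>0$,*
$$v\ge c\min\{\|\Psi\|_\infty^{-2},L\}\qquad\text{and}\qquad v\ge c\,(1-K/p)\min\{\log^*m,\log(ep/m)\}.$$

### 3.3. Sharpness and a Weaker Condition

The slow rates above reflect actual examples.

**Theorem 3.**

*(a) For all $m\le p$ there is a matrix with entries $\pm1$ and $K\le Cm\log(ep/m)$ rows such that $\sigma_{\min}^2(m;2)\ge cm$ and $\gamma_2^2(m)\ge c/L$.*

*(b) For all integers $R\ge2$ and $m\ge16$ there is a nonnegative matrix with $K=p/R$ and $\gamma_2^2(m)\ge c/(R\log\log m)$.*

*(c) For all integers $R\ge2$, $m\ge1$ and all $\epsilon>0$ there is a zero-one matrix with $K=p/R$ and $\gamma_1(m)\ge c(R,\epsilon)\,m^{-1/4-\epsilon}$.*

Part (a) shows that for $r=2$ the term $L^{-1/2}$ in Theorem 1 has the right order. The same is true of the exponent $1/\gamma^2$ in Corollary 1 and of the term $1/\log(ep/m)$ in Theorem 2(a).

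Part (b) and Theorem 2(b) show that the supremum of $\gamma_2(m)$ over nonnegative matrices with $K\le p/2$ is
$$(\log\log m)^{-1/2+o(1)}.$$

Part (c) shows that (2.1) can be positive with $K\ll p$, provided the ratio is allowed to vanish. In (b) and (c), $p$ is at least exponential in $m$.

Two quantitative questions remain open. For matrices with both signs, we do not close the gap between $\log^*m$ and $\log\log m$. For $r=1$, Theorems 1 and 2 apply, but we have no examples that match their rates.

Finally, the restrictions come from using one set of instruments for all directions supported on $M$. Let the instruments depend on the direction instead:
$$\tilde\sigma(m)=\min_{\|\theta\|=1,\ \|\theta\|_0\le m}\ \max_{|J|\le m}\|\Psi_{J,\cdot}\,\theta\|\ \ge\ \sigma_{\min}(m;1).$$

**Theorem 4.** *(a) The bound (2.1) holds with $\tilde\sigma(m)$ in place of $\sigma_{\min}(m;1)$.*

*(b) Let $\epsilon\in(0,1]$, $p\ge C(\epsilon)m$ and $K=\lceil m(p/m)^\epsilon\rceil$. There are jointly Gaussian $(z,x)$, each with $m$-sparse covariance eigenvalues in $[1,5/2]$, such that $\Psi=\mathrm E[zx']$ satisfies*
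$$\tilde\sigma(m)\ge c\sqrt\epsilon,\qquad\sigma_{\max}(m)\le\frac32,\qquad\|\Psi\|_\infty^2\le\frac{C\log p}{m\log(ep/m)}.$$

Take $s$ to be a small multiple of $\epsilon m$ and $p\ge m^2$. These designs then have $\kappa_q(s,3)\ge c\,\epsilon\,s^{-1/q}$, the order assumed in [3]. Yet all their entries are $O(m^{-1/2})$, and $K\ll p$ when $\epsilon<1$. The sensitivities themselves thus require neither strong individual instruments nor the order condition.

## Appendix A. Proofs of Section 3

The integer $C_0\ge4$ is the constant of Lemma 2. In the proofs of Theorem 1, Corollary 1, Lemma 1 and Theorem 2, we scale $\Psi$ so that $\sigma_{\max}(m)=1$ and write $\mu=\sigma_{\min}(m;r)=\gamma_r(m)$.

**Proof of Theorem 1.** Let $b=\|\Psi\|_\infty^2$ and $\tau=a/L$, where $a\ge C_0$ is a large constant depending on $(r,\epsilon)$. If $L<a$, the claim follows from $\mu\le\sqrt r$. So assume $L\ge a$, which gives $C_0/m\le\tau\le1$.

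Put $h=\lfloor p/m\rfloor$, so that $\log h\ge L-2$. Take $m$ disjoint groups of $h$ columns. Form $M$ by drawing one column uniformly from each group, independently. Let
$$X_\ell=\sum_{j\in M}\Psi_{\ell j}^2\le1,\qquad\pi_\ell=\mathrm P(X_\ell>\tau).$$
Lemma 2, applied to $\Psi_{\cdot,M}$ for each realization of $M$, gives $\sum_\ell\pi_\ell\le me^{C_0/\tau}$. Hence the nonrandom set
$$\mathcal P=\{\ell:\pi_\ell>\tau e^{-C_0/\tau}\}$$
has at most $me^{2C_0/\tau}/\tau\le me^{3C_0/\tau}$ elements.

*Step 1 (rows outside $\mathcal P$).* Let $Y=\sum_{\ell\notin\mathcal P}(X_\ell-2\tau-b)_+$. Since $X_\ell\le1$, Lemma 3(i) gives
$$\mathrm EY\le\sum_{\ell\notin\mathcal P}\mathrm P(X_\ell>2\tau+b)\le\sum_{\ell\notin\mathcal P}\pi_\ell^2\le\tau m.$$
Thus $Y\le2\tau m$ with probability at least $1/2$.

*Step 2 (rows in $\mathcal P$).* Let $\mathcal I$ be the family of subsets of $\mathcal P$ of size $\min\{m,|\mathcal P|\}$. The bound $\binom Nm\le(eN/m)^m$ gives $|\mathcal I|\le e^{4C_0m/\tau}$.

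For $I\in\mathcal I$, let $H_I$ count the $j\in M$ with $\|\Psi_{I,j}\|^2>\tau$. By Lemma 2, at most $me^{C_0/\tau}$ of the $p$ columns have this property. So $H_I$ is a sum of independent Bernoulli variables with mean at most $\lambda=me^{C_0/\tau}/h$. Chernoff's bound $\mathrm P(H_I\ge x)\le(e\lambda/x)^x$ gives
$$\mathrm P(H_I\ge\epsilon m/r)\le\Big(\frac r\epsilon\,e^{3+C_0L/a-L}\Big)^{\epsilon m/r}\le e^{-\epsilon mL/(2r)}$$
for large $a$, because $L\ge a$. Therefore, for large $a$,
$$\mathrm P\Big(\max_{I\in\mathcal I}H_I\ge\epsilon m/r\Big)\le\exp\Big(\frac{4C_0mL}a-\frac{\epsilon mL}{2r}\Big)\le\frac14.$$

*Step 3 (conclusion).* Fix $M$ with $Y\le2\tau m$ and $\max_IH_I<\epsilon m/r$. Choose $J$ with $|J|\le rm$ and $\sigma_{\min}(\Psi_{J,M})\ge\mu$. Every column of $\Psi_{J,M}$ then has norm at least $\mu$.

The set $J\cap\mathcal P$ is covered by $r$ members of $\mathcal I$. Hence at least $(1-\epsilon)m$ columns $j\in M$ have $\|\Psi_{J\cap\mathcal P,j}\|\le\sqrt{r\tau}$. By the triangle and Cauchy–Schwarz inequalities,
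$$(1-\epsilon)m(\mu-\sqrt{r\tau})\le\sum_{j\in M}\|\Psi_{J\setminus\mathcal P,j}\|\le\Big(m\sum_{\ell\in J\setminus\mathcal P}X_\ell\Big)^{1/2}\le m\sqrt{r(b+2\tau)+2\tau}.$$
Thus $(1-\epsilon)\mu\le\sqrt{rb}+3\sqrt{ra/L}$. ∎

**Proof of Corollary 1.** Let $S$ be the set of regressors that fail the inequality. If $|S|<m$, the first claim holds. Otherwise, restricting $\Psi$ to the columns $S$ cannot decrease $\sigma_{\min}(m;r)$ or increase $\sigma_{\max}(m)$. Theorem 1 with $\epsilon/2$ then gives
$$\min\{m,\log(e|S|/m)\}\le C'/\mu^2,\qquad C'=C'(r,\epsilon).$$
If $C>C'$, the minimum is not $m$, and the bound on $|S|$ follows.

Any $m$ entries of a row have sum of squares at most one. For large $C$, a row therefore has at most $r/\{(1-\epsilon)\mu\}^2<m$ entries of the stated size. Summing over rows gives the second claim. ∎

The next lemma extends the argument from columns to sparse combinations of columns.

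**Lemma 1.** *Let $\Theta$ be a $p\times p$ matrix with $\|\Theta\|\le1$ whose columns $\theta_j$ have at most $k\le m$ non-zero entries. Let $C_0/m\le\tau\le1$ and $b=\tau^2/C_0$. Let $\Phi=\Psi\Theta$, and let $\Phi^+$ retain only the entries with $\Phi_{\ell j}^2>b$. Then*
$$\mu^2\|\Theta\|_F^2\le\|\Phi^+\|_F^2+Crp\,(1/L+k\tau).$$

**Proof.** Let $N=\lfloor m/k\rfloor$ and $h=\lceil p/N\rceil$, so that $hm\le4pk$. Partition the column indices into $N$ groups of size at most $h$. Independently in each group, select at most one index, each with probability $1/h$. Let $G$ be the selected set.

Let $M$ be the union of the supports of $\theta_j$ for $j\in G$, so that $|M|\le m$. Choose $J$ with $|J|\le rm$ and $\sigma_{\min}(\Psi_{J,M})\ge\mu$. Then
$$\mu^2\sum_{j\in G}\|\theta_j\|^2\le\sum_{j\in G}\|\Phi^+_{\cdot,j}\|^2+\sum_{\ell\in J}X_\ell,\qquad X_\ell=\sum_{j\in G}\Phi_{\ell j}^2\,1\{\Phi_{\ell j}^2\le b\}.\tag{A.1}$$

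The matrix $\Phi_{\cdot,G}=\Psi_{\cdot,M}\Theta_{M,G}$ satisfies the hypothesis of Lemma 2. Hence $\sum_\ell\mathrm P(X_\ell>\tau)\le me^{C_0/\tau}$.

Each $X_\ell$ is a sum of independent variables in $[0,b]$. Put $a_\ell=\mathrm EX_\ell$. Apply Lemma 3(ii) with $x=\tau$ and $y=2a_\ell+\tau$, and then Lemma 3(iii):
$$\sum_\ell\mathrm E(X_\ell-2a_\ell-2\tau-b)_+\le me^{C_0/\tau}\cdot be^{-\tau/b}=mb.$$
Since $\|\Theta\|\le1$, we have $a_\ell\le\|\Psi_{\ell,\cdot}\|^2/h$. By Lemma 2, every set $J$ of at most $rm$ rows has $\sum_{\ell\in J}a_\ell\le Crp/(hL)$. Thus, although $J$ depends on $G$,
$$\mathrm E\sum_{\ell\in J}X_\ell\le\frac{2Crp}{hL}+rm(2\tau+b)+mb\le\frac{2Crp}{hL}+4rm\tau.$$
Take expectations in (A.1) and multiply by $h$. ∎

**Proof of Theorem 2.**

*Step 1 (a gap in the sizes of the entries).* For an integer $d\ge2$ with $d^2\le m$, let $A_d$ retain the entries of $\Psi$ that exceed $1/d$ in absolute value. A row or column cannot contain $m$ such entries, since their squares would sum to more than one. Hence every row and column of $A_d$ has:

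- Euclidean norm at most one;
- fewer than $d^2$ non-zero entries;
- $\ell_1$-norm at most $d$.

It follows that $\|A_d\|_F^2\le p$ and, by Schur's test, $\|A_d\|\le d$. For any scalar $w$, a column of $I-wA_d'A_d$ has at most $d^4$ non-zero entries.

We will specify integers $d_0<\dots<d_t=D_t$. The differences $A_{d_{i+1}}-A_{d_i}$ have disjoint supports, so one of them has squared Frobenius norm at most $p/t$. For that index put $d=d_i$ and $d'=d_{i+1}$, and write
$$\Psi=A+B+F,\qquad A=A_d,\quad B=A_{d'}-A_d.$$
Then $\|B\|_F^2\le p/t$ and $\|F\|_\infty\le1/d'$.

A non-zero minor of $A$ has a non-zero term in its expansion. Hence $\operatorname{rank}A\le\nu(1/D_t)$. Any symmetric $\Theta$ that acts as the identity on $\ker A$ therefore satisfies
$$\|\Theta\|_F^2\ge p-\nu(1/D_t).\tag{A.2}$$

*Step 2 (general signs).* Take $d_0=\max\{t,C_0\}$ and $d_{i+1}=d_i^{8td_i^2}$. Since $d_{i+1}\le\exp(8d_i^4)$, we have $\log^*D_t=O(t)$. Set
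$$\Theta=(I-A'A/d^2)^{td^2},\qquad k=d^{4td^2},$$
so that $d'=k^2$. The matrix $\Theta$ satisfies (A.2), has norm at most one, and has $k$-sparse columns.

The inequality $x(1-x)^{2n}\le1/(2n)$ on $[0,1]$ gives $\|A\Theta\|^2\le1/t$. Hence $\|A\Theta\|_F^2\le p/t$. Also $\|B\Theta\|_F^2\le p/t$, so
$$\|(A+B)\Theta\|_F^2\le4p/t.\tag{A.3}$$

Apply Lemma 1 with $\tau=1/(kt)$. This is allowed because $C_0kt\le k^2\le m$. Since $\sqrt k\ge2\sqrt{C_0}\,t$,
$$\|F\Theta\|_\infty\le\frac{\sqrt k}{d'}=k^{-3/2}\le\frac1{2\sqrt{C_0}\,kt}=\frac{\sqrt b}2.$$
Every entry of $\Phi^+$ is therefore at most twice the corresponding entry of $(A+B)\Theta$ in absolute value. By (A.3), $\|\Phi^+\|_F^2\le16p/t$. Lemma 1 and (A.2) give (3.1).

*Step 3 (nonnegative entries).* Take $d_0=t$ and $d_{i+1}=d_i^{8t}$. Set
$$\Theta=(I-A'A)^t,\qquad k=d^{4t},$$
so that again $d'=k^2$. The matrix $\Theta$ satisfies (A.2) and has $k$-sparse columns $\theta_j$. We claim that
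$$\|\Theta x\|\le\|x\|\quad\text{and}\quad\|A\Theta x\|^2\le\|x\|^2/t\qquad\text{if }\|x\|_0\le m/(kd^2).\tag{A.4}$$

Call two columns adjacent if they share a non-zero row of $A$. Let $M$ contain the columns within $t$ steps of the support of $x$, so that $|M|\le m/d^2$. Let $\tilde A$ be $A$ with the columns outside $M$ set to zero.

The matrix $\tilde A$ has at most $m$ non-zero rows and columns, and $0\le\tilde A\le\Psi$ entrywise. Hence $\|\tilde A\|\le1$. By the choice of $M$, we have $\Theta x=(I-\tilde A'\tilde A)^tx$ and $A\Theta x=\tilde A\Theta x$. This proves (A.4).

Since $kd^2\le d'$ and $d'^3\le m$, (A.4) applies to each coordinate vector and to each row of $B$. As $\Theta$ is symmetric, (A.3) holds again.

Now choose a uniformly random set $G$ of $N=\lfloor m/(kd^2)\rfloor$ columns. Let $M$ be the union of the supports of $\theta_j$ for $j\in G$. Choose $J$ with $|J|\le rm$ and $\sigma_{\min}(\Psi_{J,M})\ge\mu$. By (A.4), $\|\Theta_{\cdot,G}\|\le1$, so
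$$\|F_{J,M}\Theta_{M,G}\|_F^2\le\|F_{J,M}\|_F^2\le\frac{\mathbf 1'\Psi_{J,M}\mathbf 1}{d'}\le\frac{rm}{d'}.$$
Consequently,
$$\mu^2\sum_{j\in G}\|\theta_j\|^2\le2\sum_{j\in G}\|(A+B)\theta_j\|^2+\frac{2rm}{d'}.$$
Take expectations, multiply by $p/N$, and use $m/N\le2kd^2$:
$$\mu^2\|\Theta\|_F^2\le\frac{8p}t+\frac{4rpd^2}k\le\frac{(8+4r)p}t.$$
With (A.2), this proves the first claim of (b).

*Step 4 (the bounds on $K$).* Use $\nu(1/D_t)\le K$ and take the largest $t$ with $D_t^3\le m$. In case (a), $t\ge c\log^*m$. In case (b), $t\ge c\log\log m/\log\log\log m$. If no such $t$ exists, then $m$ is bounded and $\mu^2\le r$ suffices. ∎

**Proof of Corollary 2.** By Cauchy–Schwarz, $\sigma_{\max}(m)\le\Lambda$. Also
$$\Psi_{J,M}'\Psi_{J,M}\succeq\Lambda^{-1}\Psi_{J,M}'\Sigma_{J,J}^{-1}\Psi_{J,M},$$
so $\sigma_{\min}^2(m;r)\ge1/(\Lambda v)$. Apply Theorem 1 with $\epsilon=1/2$, and Theorem 2(a). ∎

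**Proof of Theorem 3.**

*Part (a).* By Lemma 4(i), there is a sign matrix with $2m\le K\le Cm\log(ep/m)$ such that all $\Psi_{\cdot,M}$ with $|M|=m$ have squared singular values in $[K/2,3K/2]$. Lemma 4(ii) with $k=2m$ gives
$$\sigma_{\min}^2(m;2)\ge\frac{(1-2^{-1/2})^2}{2K/m}\cdot\frac K2=cm.$$
Finally, $\sigma_{\max}^2(m)\le\min\{3K/2,m^2\}\le CmL$.

*Preliminaries for (b) and (c).* Every finite multigraph has a finite cover of arbitrarily large girth, because free groups are residually finite. We take $\Psi$ to be a weighted row-by-column adjacency matrix of a bipartite cover with girth greater than $2m$.

For $|M|\le m$, the columns $M$ and their adjacent rows span a forest. Root each tree at a column. Every row in the forest then has one parent in $M$, and every column has at most one parent row.

Split $\Psi_{\cdot,M}$ into the entries joining rows to their parents and those joining rows to their children. The first part has orthogonal columns and the second has orthogonal rows. Hence
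$$\sigma_{\max}(m)\le\max_j\|\Psi_{\cdot,j}\|+\max_\ell\|\Psi_{\ell,\cdot}\|.\tag{A.5}$$

*Part (b).* Let $a_1=1$ and $a_{i+1}=\lfloor a_i^2/4\rfloor+2$, giving $1,2,3,4,6,11,32,\dots$. Let $t$ be the first index with $a_t^2\ge4m$. Since $a_{i+1}/4\ge(a_i/4)^2$, we have $t\le C\log\log m$.

The base multigraph has $Rt$ columns and $t$ rows. Each column is joined to row $i$ by $a_i+1$ parallel edges of weight $a_i^{-1/2}$. In the cover, a row above row $i$ is said to have type $i$. We have $K=p/R$. Squared column norms are at most $2t$ and squared row norms at most $2Rt$. By (A.5), $\sigma_{\max}^2(m)\le8Rt$.

Fix $M$ with $|M|\le m$. For $j\in M$ and $i\le t$, choose a set $J_{j,i}$ of $a_i$ child rows of $j$ of type $i$. Let $n_{j,i}$ be the total number of children of these rows in the forest. Each column has at most one parent, so $\sum_{j,i}n_{j,i}\le m$.

Let $i(j)$ be the first $i$ with $n_{j,i}\le a_i^2/4$. It exists because $a_t^2/4\ge m$. If $i(j)>1$, the recursion gives $a_{i(j)}\le1+n_{j,i(j)-1}$. Therefore $J=\bigcup_jJ_{j,i(j)}$ has at most $2m$ elements.

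Define an $M\times J$ matrix $W$ whose row $j$ equals $a_{i(j)}^{-1/2}$ on $J_{j,i(j)}$ and zero elsewhere. Its rows are orthonormal, and $W\Psi_{J,M}=I+Q$. Here row $j$ of $Q$ equals $1/a_{i(j)}$ on the $n_{j,i(j)}$ children of the rows in $J_{j,i(j)}$, and zero elsewhere.

The rows of $Q$ have disjoint supports and norm at most $1/2$. Hence $\|Q\|\le1/2$ and $\sigma_{\min}(\Psi_{J,M})\ge1/2$. This gives $\gamma_2^2(m)\ge1/(32Rt)$.

*Part (c).* The base multigraph has $R$ columns and one row. Each column is joined to the row by $a+1$ edges of weight one, where $a\ge2$. Rows have degree $D=R(a+1)$, so $\sigma_{\max}(m)\le2\sqrt D$.

Fix $M$, and let $w(j)$ be the number of columns in the subtree rooted at $j$. Column $j$ has at least $a$ child rows. One of them, say $\ell(j)$, has children whose values of $w$ sum to at most $w(j)/a$.

With $J=\{\ell(j):j\in M\}$ we have $\Psi_{J,M}=I+Q$, where $Q$ is nilpotent. The power $Q^h$ is a zero-one matrix whose rows have disjoint supports, each of size at most $\min\{D^h,m/a^h\}$. Summing two geometric series gives
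$$\|(I+Q)^{-1}\|\le\sum_{h\ge0}\min\{D^h,m/a^h\}^{1/2}\le Cm^{\alpha/2},\qquad\alpha=\frac{\log D}{\log(Da)}.$$
As $a\to\infty$, $\alpha\to1/2$. Choose $a=a(R,\epsilon)$ so that $\alpha\le1/2+2\epsilon$. ∎

**Proof of Theorem 4.**

*Part (a).* We follow the block argument of [3]. Take $\theta$ with $\|\theta_{T^c}\|_1\le u\|\theta_T\|_1$ and $|T|\le s\le m$. Split its coordinates into blocks $T_1,T_2,\dots$ of size $m$, in decreasing order of magnitude. Then
$$\|\theta\|_1\le(1+u)\sqrt s\,\|\theta_{T_1}\|,\qquad\sum_{i\ge2}\|\theta_{T_i}\|\le\frac{\|\theta\|_1}{\sqrt m}\le\eta\|\theta_{T_1}\|.$$
In particular, $\|\theta\|\le(1+\eta)\|\theta_{T_1}\|$. Choose $J$ with $|J|\le m$ and $\|\Psi_{J,\cdot}\theta_{T_1}\|\ge\tilde\sigma(m)\|\theta_{T_1}\|$. Then
$$\sqrt m\,\|\Psi\theta\|_\infty\ge\|\Psi_{J,\cdot}\theta\|\ge\{\tilde\sigma(m)-\eta\sigma_{\max}(m)\}\|\theta_{T_1}\|.$$
The bounds on $\|\theta\|_1$ and $\|\theta\|$ complete the proof.

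*Part (b).* Let $N=\lceil C_1m\log(ep/m)\rceil$, with $C_1$ from Lemma 4. Let $U\in\mathbb R^{K\times N}$ and $V\in\mathbb R^{p\times N}$ have independent $\mathcal N(0,1/N)$ entries. Given $U$ and $V$, set
$$z=Uf+z^0,\qquad x=Vf+x^0,$$
where $f,z^0,x^0$ are independent standard Gaussian vectors. Then $\Psi=UV'$.

Fix $V$ such that $V'$ satisfies the conclusion of Lemma 4(i). With probability at least $0.9$, so does $U'$. This gives the eigenvalue bounds and $\sigma_{\max}(m)\le3/2$. Each entry of $\Psi$ is centered Gaussian with variance at most $3/(2N)$. A union bound gives the bound on $\|\Psi\|_\infty$ with probability at least $0.9$.

Fix an $m$-sparse unit vector $\theta$. The entries of $\Psi\theta$ are i.i.d. centered Gaussian with variance at least $1/(2N)$. A standard Gaussian $g$ satisfies $\mathrm P(g^2>y)\ge ce^{-y}$. So the number of squared entries exceeding $\log(K/m)/(4N)$ is binomial with mean at least $c\sqrt{Km}$, which is at least $2m$ for large $p/m$.

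By Chernoff's bound, this number is at least $m$ except with probability $e^{-c\sqrt{Km}}$. When it is,
$$\max_{|J|\le m}\|\Psi_{J,\cdot}\theta\|\ge c_1\sqrt\epsilon$$
for an absolute constant $c_1\in(0,1)$.

Take a $(c_1\sqrt\epsilon/3)$-net of the unit sphere in each $m$-dimensional coordinate subspace. Together the nets have at most $\{Cp/(m\sqrt\epsilon)\}^m$ points. Since $\sqrt{Km}\ge m(p/m)^{\epsilon/2}$, the last display holds at all these points with probability at least $0.9$ when $p/m\ge C(\epsilon)$. Using $\sigma_{\max}(m)\le3/2$, we conclude that $\tilde\sigma(m)\ge c_1\sqrt\epsilon/2$. ∎

## Appendix B. Auxiliary Lemmas

**Lemma 2.** *There is an absolute integer $C_0\ge4$ with the following property. Let $H$ have at most $m$ columns, and suppose every submatrix of at most $m$ rows has norm at most one. If $\tau\ge C_0/m$, then at most $me^{C_0/\tau}$ rows of $H$ have squared norm greater than $\tau$.*

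*Consequently, if $\sigma_{\max}(m)\le1$ and $|I|\le m$, then $\|\Psi_{I,\cdot}\|_F^2\le Cp/L$.*

**Proof.** We may assume $\tau<1$. Call a row heavy if its squared norm exceeds $\tau$. Every row within distance $\sqrt\tau/2$ of a heavy row $w$ has projection greater than $\sqrt\tau/2$ on $w/\|w\|$. Since $m\tau\ge4$, there are fewer than $m$ such rows, and hence at most $4/\tau$ of them.

Suppose there are at least $mn$ heavy rows, for an integer $n\ge1$. Form $m$ disjoint groups of $n$ of them. Each group contains a $\sqrt\tau/2$-separated subset of size at least $n'=\max\{1,\tau n/4\}$.

Sudakov's inequality [11, Theorem 3.18] says that $N$ points at mutual distance at least $\delta$ satisfy $\mathrm E\max_iw_i'g\ge c\delta\sqrt{\log N}$, where $g$ is standard Gaussian. On the other hand, the $m$ group maxima come from $m$ distinct rows, so their sum is at most $\sqrt m\|g\|$. Thus
$$cm\sqrt{\tau\log n'}\le\sqrt m\,\mathrm E\|g\|\le m.$$
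This gives $n\le(4/\tau)e^{C/\tau}$, and the first claim follows.

For the second claim, apply the first to $H=\Psi_{I,\cdot}'$ with $\tau=2C_0/L$. The number of heavy columns is at most
$$me^{L/2}\le pe^{1-L/2}\le2p/L,$$
and each has squared norm at most one. The other columns contribute at most $p\tau$. ∎

The next lemma is a form of the Hoffmann-Jørgensen inequality [11, Section 6.2].

**Lemma 3.** *Let $X$ be a finite sum of independent random variables with values in $[0,b]$, where $b>0$. For $x,y\ge0$:*

*(i) $\mathrm P(X>x+y+b)\le\mathrm P(X>x)\,\mathrm P(X>y)$;*

*(ii) $\mathrm E(X-x-y-b)_+\le\mathrm P(X>x)\,\mathrm E(X-y)_+$;*

*(iii) $\mathrm E(X-2\mathrm EX-y)_+\le be^{-y/b}$.*

**Proof.** Stop at the first partial sum that exceeds $x$. It is at most $x+b$. Given the stopping index, the sum of the remaining terms keeps its unconditional law and is stochastically smaller than $X$. This proves (i), and integrating in $y$ proves (ii). For (iii), use $w_+\le be^{w/b}$ and $\mathrm Ee^{X/b}\le\exp\{(e-1)\mathrm EX/b\}$. ∎

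**Lemma 4.** *(i) [15, Theorem 5.65]. There is an absolute constant $C_1$ with the following property. Let $H$ be $N\times p$ with i.i.d. entries that are uniform on $\{\pm N^{-1/2}\}$ or $\mathcal N(0,1/N)$, and let $N\ge C_1m\log(ep/m)$. With probability at least $0.9$, every $m$-sparse $\theta$ satisfies $\|\theta\|^2/2\le\|H\theta\|^2\le3\|\theta\|^2/2$.*

*(ii) [1, Theorem 3.5]. If $H$ is $K\times m$ with rank $m$, and $m<k\le K$, then some set $J$ of at most $k$ rows satisfies*
$$\sigma_{\min}(H_{J,\cdot})\ge\frac{1-\sqrt{m/k}}{1+\sqrt{K/k}}\,\sigma_{\min}(H).$$
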